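# Inventory Control with a Partially Observed Modulation Process: Which Policies Are Never Hurt by Better Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a periodic review inventory problem with backlogging, where demand is driven by a hidden Markov chain that is observed through demand and additional data. Better data can raise the cost of a heuristic. A method for constructing policies is called *monotone* if this never happens. For discounted cost, integer orders and no reorder cost, we prove three results. (i) A belief-based rule that ignores unreachable states, and places the obvious order when demand is nearly certain, is monotone if and only if it is exactly optimal. (ii) Unless NP = ZPP, no polynomial-time method that always does as well as the myopic policy is monotone. (iii) There is a randomized method that is exactly monotone and within a factor $1+\varepsilon$ of optimal. For fixed $\varepsilon$ and a fixed ratio of shortage to holding cost, its running time is polynomial in the size of the model, with demands and inventory written in unary. For general finite horizon problems with a costly outside option and a given bound on the observation alphabet, we also convert any solver of adjustable accuracy into an exactly monotone, near-optimal randomized method.

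## 1 Introduction

We study the inventory model of Malladi, Erera and White [1]. A hidden modulation process affects demand, and the manager learns about this process from past demand and from an additional observation data (AOD) process. Under an attainability condition, AC, a myopic base stock policy is optimal. When AC fails, [1] proposes the same policy as a heuristic and shows that its cost can be discontinuous in the belief. The usual argument that better observations lower cost then no longer applies.

This matters to a firm that acquires data or asks a partner to share them. If its ordering method can be hurt by better data, then a party that bears the inventory cost can gain by withholding data. An optimal policy is free of this defect, and so is a policy that ignores the AOD process. We ask whether a heuristic can be free of it while being both tractable and close to optimal. The answer turns on whether the heuristic may randomize.

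Section 2 presents the model and defines monotonicity.

In Section 3, we show that the defect observed in [1] belongs to a large class of heuristics. A rule that ignores unreachable states and makes the obvious decision under near certainty is monotone only if it is optimal (Theorem 1). The second condition holds for every deterministic rule with a finite approximation ratio.

In Section 4, we allow arbitrary algorithms, which may be randomized, history dependent, or trained separately for each instance. If such an algorithm is monotone and is optimal whenever AC holds along the histories that can occur, then it decides satisfiability (Theorem 2).

In Section 5, we construct a randomized method that is exactly monotone and within a factor $1+\varepsilon$ of optimal (Theorem 3). It requires no attainability, mixing or observability assumption. Its running time is polynomial in the number of modulation states and exponential in $p/(h\varepsilon)$, where $p$ and $h$ are the unit shortage and holding costs.

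Section 6 treats general partially observed Markov decision processes (POMDPs), including the case of a reorder cost. Given a costly outside option and a bound on the observation alphabet, exact monotonicity reduces to approximate optimization (Theorem 4). Section 7 concludes, and all proofs are in the Appendix.

### 1.1 Literature Review

#### 1.1.1 Value of information

Blackwell [2] showed that better information cannot hurt an optimal decision maker. White and Harrington [3] extended this conclusion to suboptimal designs with concave cost functions. Ortiz, Erera and White [4] examined observation accuracy for finite-memory policies. In decision theory, Wakker [5] and Whitmeyer [6] connect aversion to information with departures from expected utility and from Bayesian updating. Here the criterion and the Bayesian update are standard, and only the planning step is approximate.

#### 1.1.2 Inventory heuristics

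Attainability goes back to Veinott [7]. Treharne and Sox [8] compare suboptimal policies under hidden Markov demand, and Bishop and White [9] generalize the structure of [1]. Levi, Pál, Roundy and Shmoys [10] obtain a factor-two guarantee under correlated demand. Such a guarantee limits the harm from better data but does not exclude it. To our knowledge, no polynomial-time method for this model was previously known to combine exact monotonicity with a bounded ratio.

Section 5 uses the marginal holding cost accounting of [10] and the shifting idea of Hochbaum and Maass [11]. Section 4 uses a hidden random clause, as in Papadimitriou and Tsitsiklis [12].

#### 1.1.3 Mechanism design

Our results have analogues in which truthfulness takes the place of monotonicity. Nisan and Ronen [13] show that reasonable VCG-based mechanisms are truthful only if they are optimal. Dughmi and Roughgarden [14] use randomization to turn approximation schemes into truthful ones. Dughmi, Hartline, Kleinberg and Niazadeh [15] use Bernoulli factories to remove sampling error, a device that we borrow in Section 6.

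## 2 Problem Description and Preliminary Results

### 2.1 Problem Definition

The modulation process $\mu(t)$ has $N$ states. Demand takes $M$ nonnegative integer values, the largest of which is $D$, and
$$P_{ij}(d)=\Pr\big(d(t+1)=d,\ \mu(t+1)=j\mid \mu(t)=i\big).$$
The AOD process is generated by a *sensor*, an $N\times Z$ stochastic matrix $R$. If $\mu(t)=i$, then $z(t)=z$ with probability $R_{iz}$, using fresh randomness. This is the form used in Example 1 of [1], except that we also allow an observation $z(0)$ before the first decision.

At epoch $t$ the manager knows the inventory $s(t)$ and all demands and symbols up to $t$. She selects an integer level $y(t)\ge s(t)$, and then $s(t+1)=y(t)-d(t+1)$. The single period cost is
$$c(y,d)=p(d-y)^++h(y-d)^+,\qquad p,h>0.$$
The criterion is expected total cost with discount factor $\beta\in(0,1)$.

A *model* is a pair $(P,R)$. An *instance* also specifies a prior $\pi$ for $\mu(0)$ and an integer $s(0)$. Its optimal cost is denoted by $V^*$. In computational statements all data are rational, and probabilities are written in binary.

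### 2.2 The POMDP Model and Preliminary Results

Let $x(t)$ be the conditional distribution of $\mu(t)$ given the observations. The pair $(x(t),s(t))$ is a sufficient statistic [16]. Write $e_i$ for the belief concentrated on state $i$, and set
$$P_{ij}(d,z)=P_{ij}(d)R_{jz},\qquad \sigma(d,z,x)=xP(d,z)\underline 1,\qquad \lambda(d,z,x)=\frac{xP(d,z)}{\sigma(d,z,x)}.$$
Terms with $\sigma=0$ are omitted. Define
$$L(x,y)=\sum_{d,z}\sigma(d,z,x)c(y,d),$$
$$[Gv](x,y)=L(x,y)+\beta\sum_{d,z}\sigma(d,z,x)\,v\big(\lambda(d,z,x),y-d\big).$$
Let $v^*(x,s)$ be the optimal cost function and $s^*(x)$ the smallest minimizer of $L(x,\cdot)$. The *myopic policy* orders up to $\max\{s,s^*(x)\}$.

A sensor $R'$ is *better* than $R$ if $R=R'\Gamma$ for a stochastic matrix $\Gamma$. The following facts are standard.

**Lemma 1.**

(i) *Every policy can be replaced, at no greater cost, by one with $0\le y(t)\le\max\{s(0),D\}$ for all $t$.*

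(ii) *If $R'$ is better than $R$, then every policy for $R$ can be imitated under $R'$, with the same joint law of modulation states, demands and decisions.*

### 2.3 Definition of Monotonicity

A *design* assigns to every instance a policy, which may be randomized and history dependent. Let $V(P,R,\pi,s)$ be the expected cost of that policy.

**Definition.** A design is *monotone* if $V(P,R',\pi,s)\le V(P,R,\pi,s)$ whenever $R'$ is better than $R$.

The design knows which sensor it has and may adapt to it. By Lemma 1(ii), an optimal design is monotone.

## 3 When the Rule Is Decisive

### 3.1 Main Result

A belief $x$ is *possible* if some symbol $z$ has $R_{iz}>0$ for all $i$ in the support of $x$. Every $x(t)$ is possible, and every possible belief occurs as $x(0)$ for a suitable prior. Only possible beliefs are considered in this section.

A *rule* $\psi$ assigns to each model, belief $x$ and inventory $s$ a level $y$, possibly random. We require $s\le y\le s^++C$, where $C$ may depend on the model. Applying the rule at every epoch gives a design, whose cost function we denote by $v^\psi(x,s)$. This function is bounded when $s$ ranges over a bounded set. We use two properties.

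- The rule is **local** if it ignores states that can no longer occur. That is, suppose $x$ is supported on a set of states that the chain cannot leave. Then the decision is unchanged when all other states are deleted, along with any demand values and symbols left with zero probability.
- The rule is **decisive** if it places the obvious order under near certainty. That is, suppose the demand sequence from state $i$ is surely $(y,0,0,\dots)$, and $s\le y$. Then the probability of selecting a level other than $y$ is zero at $x=e_i$ and is $o(1-x_i)$ as $x\to e_i$.

The myopic policy has both properties. So does look-ahead of any fixed depth, with ties broken toward the smallest level.

**Theorem 1.** *A local and decisive rule is monotone if and only if it is optimal on every instance.*

*If it is suboptimal on some model, then monotonicity fails on a model with two more states, for a pair of sensors that differ only by the merging of two symbols.*

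The proof pools a situation in which the rule errs with a far more likely situation in which a superior level is obvious. Without the additional data, the rule selects that level in both situations. With the data, it recognizes the rare situation and makes its error.

### 3.2 Rules with a Performance Guarantee

A rule has a *finite ratio* if, for each model and each $s$, there is a finite $\rho$ with $v^\psi(x,s)\le\rho\,v^*(x,s)$ for all $x$.

**Corollary 1.** *A deterministic local rule with a finite ratio is monotone if and only if it is optimal on every instance.*

Some accuracy assumption is necessary, since a constant base stock level is local and monotone. The harm from better data can be large.

**Example 1.** There are two states, $a$ and $o$. State $o$ is absorbing and has zero demand. In state $a$, demand is one with probability $\theta>h/(h+p)$ and zero otherwise, and the next state is $o$. Let $s(0)=0$, and let the prior probability $\delta$ of $a$ be small.

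With an uninformative sensor, the myopic policy stocks nothing and costs $\delta\theta p$. With a perfect sensor, it stocks one unit in state $a$ and costs $\delta(1-\theta)h/(1-\beta)$. As $\theta\downarrow h/(h+p)$, perfect observation multiplies its cost by a factor approaching $1/(1-\beta)$.

## 4 When the Design Is Optimal under AC

We now drop all assumptions on the form of the design. An instance *satisfies AC along its histories* if, with probability one,
$$s(0)\le s^*(x(0))\quad\text{and}\quad s^*(x(t))-d(t+1)\le s^*(x(t+1))\ \text{ for all }t.$$
In [1] the second inequality is required at every belief, whereas we require it only at beliefs that occur. On these instances the myopic policy minimizes the expected cost of every period, and so is optimal. Hence a design that is never worse than the myopic policy is optimal on all of them.

**Theorem 2.** *Fix rational $p,h>0$ and $\beta\in(0,1)$. Consider a monotone design that is optimal on every instance satisfying AC along its histories. Suppose that its first decision can be computed in expected polynomial time when demands lie in $\{0,1\}$. Then* NP = ZPP. *If the computation is deterministic, then* P = NP.

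Corollary 1 and Theorem 2 together give the following.

**Corollary 2.** *Unless* P = NP, *no deterministic local rule is monotone, has a finite ratio and runs in polynomial time.*

Theorem 2 concerns exact monotonicity. The cost increase exhibited by its proof can be exponentially small.

## 5 When Orders May Be Randomized

### 5.1 A Block Problem

Let $D_k=d(1)+\dots+d(k)$, with $D_0=0$. The expected holding cost that the current stock will generate is
$$\Phi(x,s)=h\sum_{k\ge1}\beta^{k-1}E_x(s-D_k)^+ .$$
This function is linear in $x$ and does not depend on the sensor. Define
$$g_0=\Phi,\qquad g_k(x,s)=\min_{y\ge s^+}[Gg_{k-1}](x,y). \tag{1}$$
Thus $g_k$ is the optimal cost of a $k$-period problem with nonnegative levels and terminal cost $\Phi$.

**Lemma 2.** *For all $k$, $x$ and $s$,*
$$\Phi(x,s)+g_k(x,0)-ps^+\ \le\ g_k(x,s)\ \le\ \Phi(x,s)+g_k(x,0).$$

### 5.2 Main Result

Fix a block length $B\ge1$. The *block design* operates as follows.

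1. Draw $\phi$ uniformly from $\{1,\dots,B\}$. The first block has $\phi$ periods. The later blocks start at the epochs in $\mathcal T_\phi=\{\phi,\phi+B,\phi+2B,\dots\}$.
2. At an epoch outside $\mathcal T_\phi$ with $k$ periods left in the block, select the smallest minimizer in (1).
3. At an epoch in $\mathcal T_\phi$, find the largest integer $y\ge s^+$ with
$$[Gg_{B-1}](x,y)\le\Phi(x,s)+g_B(x,0). \tag{2}$$
Randomize between $y$ and $y+1$ so that (2) holds with equality in expectation.

The level in step 3 exists by Lemma 2 and because the left side of (2) tends to infinity with $y$. This step spends the slack in Lemma 2 on additional stock. As a result, the cost attributed to a block does not depend on the inventory left by the previous block.

**Theorem 3.** *The block design is monotone, and on every instance*
$$V\le\Big(1+\frac{\beta p}{hB}\Big)V^*.$$
*Its decision at epoch $t$ can be computed in expected time $(MZ)^B$ times a polynomial in the input length, $D$, $|s(0)|$, $\lceil p/h\rceil$, $B$ and $t$.*

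Taking $B=\lceil p/(h\varepsilon)\rceil$ gives the ratio $1+\varepsilon$. The exponent is independent of $N$ and $\beta$.

**Example 2.** Take $B=1$ and use step 3 at epoch zero as well. The resulting rule randomizes between two adjacent levels so that the expected value of
$$\Phi(x,y)-\Phi(x,s)+pE_x(d-y)^+$$
equals $\min_{y'\ge0}\{\Phi(x,y')+pE_x(d-y')^+\}$. This rule is local and monotone, has ratio at most $2+\beta p/h$, and is not optimal (see A4). Determinism therefore cannot be dropped from Corollary 1.

## 6 General POMDPs and the Reorder Cost Case

### 6.1 Deterministic Rules

Consider finite discounted POMDPs with nonnegative costs, in which actions may affect the hidden state and observations come from a sensor. Locality, finite ratio and monotonicity are defined as before, with the inventory variable removed.

**Proposition 1.** *A deterministic local rule with a finite ratio, defined on all such POMDPs, is monotone if and only if it is optimal.*

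### 6.2 Randomized Designs

Now fix a problem with $N$ hidden states, epochs $0,\dots,T-1$ and finitely many actions. It may have other finite observations, such as demand, in addition to the sensor. Its total cost lies in $[0,1]$. The symbols influence cost and dynamics only through the actions.

A *solver* is a deterministic procedure whose inputs are sensors $R_0,\dots,R_{T-1}$, one for each epoch, and an accuracy $\delta$. It returns a number in $[0,1]$ within $\delta$ of the optimal cost, and a policy within $\delta$ of optimal.

We assume that the controller also has an *outside option* at epoch zero, with expected cost exactly 2 for every sensor. In inventory control, an oversized initial order plays this role after costs are rescaled.

**Theorem 4.** *Let a solver, an outside option, an integer $Z$ and a rational $\varepsilon\in(0,1)$ be given. There is a randomized design for sensors with at most $Z$ symbols that is monotone on these sensors and has cost at most $V^*+\varepsilon$.*

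*In expectation it uses $O(1/\varepsilon)$ solver calls and simulated runs of the solver's policy. The alphabet size and inverse accuracy in each call, and the expected remaining work, are polynomial in $N$, $Z$, $T$, $1/\varepsilon$ and the input length.*

The solver itself need not be continuous or monotone in the sensor.

**Corollary 3.** *Fix $N$, and consider the $T$-period inventory problem with reorder cost $K\ge0$ and sensors with at most $Z$ symbols. There is a monotone randomized design with cost at most $V^*+\varepsilon$. Its expected running time is polynomial in the input length, $T$, $Z$, $D$, $|s(0)|$, $K$, $h$, $p$ and $1/\varepsilon$.*

## 7 Conclusions

Among deterministic local rules with a finite ratio, only optimal rules are never hurt by better data, and their decisions are NP-hard to compute. Deeper look-ahead therefore cannot remove the anomaly noted in [1]. Randomization can remove it at an arbitrarily small loss, although our randomized designs incur part of that loss deliberately.

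Two questions are left open here. The first is whether Theorem 3 holds with running time polynomial in $p/h$ and $1/\varepsilon$. For additive error and a finite horizon, Theorem 4 reduces this question to ordinary approximation. The second is whether locality can be removed from Corollary 2.

## Appendix

### A1 Proof of Result in Section 2

**Proof of Lemma 1.** (i) The constraint $y(t+1)\ge y(t)-d(t+1)$ holds for constant sequences and is preserved by pointwise maxima and minima. Hence
$$y'(t)=\max\{s(0)-D_t,\ \min\{y(t)^+,D\}\}$$
is feasible, where $D_t$ is cumulative demand. Since $y(t)\ge s(0)-D_t$, this change only moves $y(t)$ toward the interval $[0,D]$. It cannot increase $c(y(t),d)$.

(ii) Pass each observed symbol independently through $\Gamma$, and apply the given policy to the result. ∎

### A2 Proofs of Results in Section 3

**Proof of Theorem 1.** Optimality implies monotonicity by Lemma 1(ii). For the converse, fix a model and suppose first that
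$$v^\psi(x,s)\le[Gv^\psi](x,y)\quad\text{for all possible }x,\text{ all }s\text{ and all }y\ge s^+. \tag{3}$$
Iterating (3) along any policy of the form in Lemma 1(i) gives
$$v^\psi(x,s)\le E\sum_{t<n}\beta^tc(y(t),d(t+1))+\beta^nE\,v^\psi(x(n),s(n)).$$
Under such a policy the inventory is bounded, so the last term tends to zero. Thus (3) implies $v^\psi=v^*$.

If $\psi$ is suboptimal on this model, (3) must therefore fail at some $(x,s,y)$. Choose a symbol $z$ with $R_{iz}>0$ on the support of $x$. Let $\pi_i$ be proportional to $x_i/R_{iz}$ on that support and zero elsewhere. Under the prior $\pi$, the first symbol is $z$ with some probability $q>0$, and the resulting belief is $x$.

Add two states $b$ and $o$, which cannot be reached from the old states. State $b$ has demand $y$ and moves to $o$. State $o$ is absorbing and has zero demand. Give $b$ prior mass $1-\delta$ and the old states prior mass $\delta\pi$, and start with inventory $s$.

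Define two sensors, both equal to $R$ on the old states. In both, $o$ emits a new symbol of its own. Under the *fine* sensor, $b$ emits another new symbol. Under the *coarse* sensor, $b$ emits $z$. The coarse sensor is obtained from the fine one by merging two symbols, and neither model depends on $\delta$.

Suppose the first symbol is an old symbol other than $z$. Its probability and posterior are the same under both sensors, so by locality it contributes the same cost.

Under the fine sensor, the symbol $z$ contributes $\delta q\,v^\psi(x,s)$, by locality. State $b$ is recognized and contributes zero, by decisiveness at $e_b$ and $e_o$.

Under the coarse sensor, the belief after $z$ gives $b$ probability $1-O(\delta)$. The rule thus selects $y$ with probability $1-o(\delta)$. Its expected cost after any other choice is bounded independently of $\delta$.

Suppose that it selects $y$. If the state is $b$, the first period costs nothing, the next symbol reveals $o$, and all later costs are zero. If the state is old, the next observation $(d,z')$ excludes both new states and gives the belief $\lambda(d,z',x)$. By locality, the conditional expected cost in this case is $[Gv^\psi](x,y)$. Consequently
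$$V_{\rm fine}-V_{\rm coarse}=\delta q\,\big(v^\psi(x,s)-[Gv^\psi](x,y)\big)+o(\delta),$$
which is positive for small $\delta$. ∎

**Proof of Corollary 1.** Let $i$, $y$ and $s$ be as in the definition of decisiveness. Ordering up to $y$ once and never again costs zero from state $i$, so $v^*(x,s)=O(1-x_i)$. Any other first level costs at least $x_i\min\{h,p\}$. A deterministic rule with a finite ratio must therefore select $y$ for all $x$ near $e_i$, and Theorem 1 applies. ∎

### A3 Proof of Result in Section 4

**Proof of Theorem 2.** Take a 3-CNF formula with $n$ variables and $m$ clauses, each on three distinct variables. Let $S$ be its number of satisfying assignments. Set
$$q=\frac h{h+p},\qquad\kappa=\frac{1-q}2,\qquad\alpha=\frac p{p+mh},$$
$$\gamma=\sum_{k=1}^{n-1}(\beta\kappa)^k+\frac{(\beta\kappa)^n\alpha}{2^{n+1}},\qquad\theta=\frac{h(1+\gamma)}{h+p+h\gamma}.$$
Then $q<\theta<1$ and
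$$(h+p)(\theta-q)=(1-\theta)h\gamma. \tag{4}$$
If demand is one with probability $\nu$ and zero otherwise, then $L(x,1)-L(x,0)=(h+p)(q-\nu)$. Thus $s^*(x)=1$ if $\nu>q$, and $s^*(x)=0$ otherwise.

*The instance.* The states are $a$, $b$, $\omega$ and the test states $(k,j,w)$, where $1\le k\le n$, $0\le j\le m$ and $w\in\{0,1\}$. The prior is $\pi_a=q$, $\pi_b=1-q$, and $s(0)=0$. The transitions are as follows.

- State $\omega$ is absorbing and has demand one. State $b$ has demand zero and moves to $\omega$.
- In state $a$, with probability $\theta$, demand is one and the next state is $\omega$. Otherwise demand is zero, and the next state is $(1,j,w_1)$ with probability $\kappa$ and $\omega$ with probability $1-\kappa$. The index $j$ is $0$ with probability $\alpha$ and is otherwise uniform on the clauses.
- A state $(k,j,w_k)$ with $k<n$ has demand zero. It moves to $(k+1,j,w_{k+1})$ with probability $\kappa$ and to $\omega$ otherwise.
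- A state $(n,j,w_n)$ has demand zero if $j=0$ and demand one otherwise. It moves to $\omega$.

Each $w_k$ is a fresh fair bit, unless $j\ge1$ and variable $k$ occurs in clause $j$. In that case $w_k$ falsifies the corresponding literal. The sensor $R$ identifies $a$, $b$ and $\omega$, and shows only $(k,w)$ in a test state. The instance can be constructed in polynomial time.

*Its optimal cost.* Suppose the test reaches epoch $n$ and the observed bits falsify $f$ clauses. By Bayes' rule, the next demand is one with probability $8hf/(8hf+p)$. This is zero if $f=0$ and exceeds $q$ if $f\ge1$. Given that the test reaches epoch $n$, the event $f=0$ has probability $\alpha S/2^n$.

Starting from $a$, let $C_0$ be the cost of selecting level zero and then always selecting $s^*(x(t))$. This is feasible, because level one is always followed by state $\omega$. It minimizes every later expected period cost, so it is the least cost among policies with $y(0)=0$.

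Let $C_1$ be the cost from $a$ of always selecting level one. If $y(0)\ge1$, then the level is at least one in every test state. Also, $L(x,y)$ increases for $y\ge1$, and level one costs nothing in $\omega$. Thus $C_1$ is the least cost among policies with $y(0)\ge1$. By (4),
$$\begin{aligned}C_1-C_0&=(h+p)(q-\theta)+(1-\theta)h\Big[\sum_{k=1}^{n-1}(\beta\kappa)^k+\frac{(\beta\kappa)^n\alpha S}{2^n}\Big]\\&=(1-\theta)h(\beta\kappa)^n\alpha\,2^{-n}\big(S-\tfrac12\big).\end{aligned} \tag{5}$$
The optimal cost from $b$ is zero, so $V^*=q\min\{C_0,C_1\}$.

*Two worse sensors.* Let $R^0$ merge the symbols of $a$ and $b$. The first demand is then one with probability $q\theta<q$, so the first myopic level is zero. All later beliefs are as under $R$. This instance satisfies AC along its histories, and its optimal cost is $qC_0$.

Let $R^1$ merge all symbols except those of $a$ and $b$. Given any state and its demand, the next state is $\omega$ with probability at least $1-\kappa>q$. The myopic level is therefore one at $a$, zero at $b$, and one at every later epoch. This instance also satisfies AC along its histories, and its optimal cost is $qC_1$.

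*Conclusion.* The design is optimal under $R^0$ and $R^1$. By monotonicity, its cost under $R$ is at most $q\min\{C_0,C_1\}=V^*$. By (5), on seeing $a$ it must almost surely select level zero if $S\ge1$, and a positive level if $S=0$. Its first decision thus decides satisfiability without error. ∎

### A4 Proofs of Results in Section 5

**Proof of Lemma 2.** Let $r(t)=(s-D_t)^+$ be the part of the initial stock that remains at epoch $t$. By the definition of $\Phi$,
$$\Phi(x,s)=E\Big[\sum_{t<k}\beta^th\big(r(t)-d(t+1)\big)^++\beta^k\Phi(x(k),r(k))\Big]. \tag{6}$$

For the upper bound, let $\tilde y(t)$ be optimal levels for $g_k(x,0)$. The levels $y(t)=\max\{\tilde y(t),r(t)\}$ are feasible from $s$, and
$$c(y,d)\le c(\tilde y,d)+h(r-d)^+.$$
At the terminal epoch, $\Phi$ evaluated at the larger of two inventories is at most the sum of its two values. Summing and using (6) gives the upper bound.

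For the lower bound, let $y(t)$ be optimal levels for $g_k(x,s)$. Then $y(t)\ge r(t)$. Since $r(t)$ is nonincreasing, the levels $\tilde y(t)=y(t)-r(t)\ge0$ are feasible from zero. For all $\tilde y,r,d\ge0$ and $y=\tilde y+r$,
$$(\tilde y-d)^++(r-d)^+\le(y-d)^+,\qquad(d-\tilde y)^+\le(d-y)^++\min\{r,d\}.$$
Hence
$$c(\tilde y,d)+h(r-d)^+\le c(y,d)+p\min\{r,d\}.$$
Applying the first inequality to cumulative demands also gives $\Phi(x',\tilde y-d)+\Phi(x',r-d)\le\Phi(x',y-d)$ for every $x'$. Finally, $\sum_t\min\{r(t),d(t+1)\}\le s^+$. Summing and using (6) yields $g_k(x,0)+\Phi(x,s)\le g_k(x,s)+ps^+$. ∎

**Proof of Theorem 3.**

*Size of the orders.* Further orders can only increase holding cost, so $[Gg_{k-1}](x,y)\ge\Phi(x,y)$. Always selecting level zero shows that $g_k(x,0)\le pDk$. For $y\ge\max\{s,D\}$,
$$\Phi(x,y)-\Phi(x,s)\ge h\big(y-\max\{s,D\}\big).$$
By Lemma 2, every level selected in step 2 or step 3 therefore satisfies
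$$y\le\max\{s,D\}+pDB/h+1. \tag{7}$$
Inventory thus grows at most linearly in $t$, and $\beta^tE\Phi(x(t),s(t))\to0$.

*Exact cost.* Fix $\phi$. For $t\in\mathcal T_\phi$, steps 2 and 3 give
$$E\Big[\sum_{k<B}\beta^kc\big(y(t+k),d(t+k+1)\big)+\beta^B\Phi\big(x(t+B),s(t+B)\big)\Big]=E\big[\Phi(x(t),s(t))+g_B(x(t),0)\big]. \tag{8}$$
The analogous expression for the first block equals $E\,g_\phi(x(0),s(0))$. Multiply (8) by $\beta^t$ and sum over blocks. The $\Phi$ terms cancel, so the cost given $\phi$ is exactly
$$W_\phi=E\,g_\phi(x(0),s(0))+\sum_{t\in\mathcal T_\phi}\beta^tE\,g_B(x(t),0). \tag{9}$$

*Monotonicity.* The quantity $E\,g_B(x(t),0)$ is the optimal cost of the following problem. The manager observes the system until epoch $t$, starts there with zero inventory, and selects nonnegative levels for $B$ periods. She pays the period costs and the terminal cost $\Phi(e_{\mu(t+B)},s(t+B))$.

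Neither the costs nor the constraints of this problem involve the sensor. By Lemma 1(ii), its optimal cost cannot increase when the sensor improves. The same holds for the first term of (9). Hence every $W_\phi$ is monotone, and so is their average $V$.

*Approximation ratio.* Take an optimal policy as in Lemma 1(i), with inventory process $\hat s(t)$. The belief process does not depend on the policy. For this policy, the left side of (8) is at least
$$E\,g_B(x(t),\hat s(t))\ \ge\ E\big[\Phi(x(t),\hat s(t))+g_B(x(t),0)-p\,\hat s(t)^+\big],$$
by Lemma 2. Its first block contributes at least $E\,g_\phi(x(0),s(0))$. The same summation gives
$$W_\phi\le V^*+p\sum_{t\in\mathcal T_\phi}\beta^tE\,\hat s(t)^+.$$
Each $t\ge1$ belongs to exactly one $\mathcal T_\phi$. The optimal policy's holding cost is $h\sum_{t\ge1}\beta^{t-1}E\,\hat s(t)^+$, which is at most $V^*$. Averaging over $\phi$ proves the ratio.

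*Computation.* The column vector $\Phi(s)=(\Phi(e_i,s))_i$ is zero for $s\le0$. For $s\ge1$ it solves
$$\Phi(s)=\sum_dP(d)\big[h(s-d)^+\underline1+\beta\Phi(s-d)\big].$$
The matrix $I-\beta P(0)$ is invertible, so these vectors can be computed exactly in increasing order of $s$. A decision requires dynamic programming on an observation tree of depth at most $B$, with at most $(MZ)^B$ leaves. By (7), only polynomially many levels are needed at each node. With unnormalized beliefs and common denominators, all numbers have polynomial length. The rational lottery in step 3 can be sampled in expected polynomial time. ∎

**Verification of Example 2.** Locality is immediate from the definition of the rule. By the same cancellation, its cost is
$$\Phi(\pi,s(0))+\sum_{t\ge0}\beta^tE\,g_1(x(t),0),$$
which is monotone. We have $g_1(x,0)\le g_1(x,s)$, because every level available from $s$ is available from zero. Also $\Phi(\pi,s(0))\le V^*$. The cost is therefore at most $V^*+W_1\le(2+\beta p/h)V^*$, and the same argument applies from any initial belief.

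Finally, take state $a$ of Example 1 with $\theta<1$ and $s=1$. The optimal cost is $\Phi(e_a,1)$, and the rule pays an additional $g_1(e_a,0)>0$. ∎

### A5 Proofs of Results in Section 6

**Proof of Proposition 1.** If the rule is suboptimal, iteration as in A2 shows that changing one decision, to some action $y$ at some possible belief, strictly lowers its cost. Add states $b$ and $o$, and the two sensors, as in A2. In $b$, action $y$ costs zero, every other action costs one, and all actions lead to $o$. State $o$ is absorbing and free of cost. A deterministic rule with a finite ratio selects $y$ near $e_b$. The comparison of the fine and coarse sensors is then unchanged. The converse follows by imitation, as in Lemma 1(ii). ∎

**Proof of Theorem 4.** We construct a number $U(R)$, slightly above the optimal cost, that is exactly monotone and can be estimated without bias. We then construct a policy whose cost is $U(R)$.

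*Step 1: the optimal cost as a function of the sensors.* The expected cost of a deterministic policy is linear in each $R_t$ separately. For arbitrary real matrices, let $F(R_0,\dots,R_{T-1})$ be the minimum of these finitely many multilinear forms. Then $F$ is concave in each $R_t$, and it equals the optimal cost when the matrices are stochastic.

Write $\|R\|=\max_i\sum_z|R_{iz}|$. Summing over trajectories backward in time bounds each form in absolute value by $\prod_t\|R_t\|$. Hence $|F|\le\prod_t\|R_t\|$. Replacing one matrix at a time gives, for stochastic matrices,
$$|F(R_0,\dots,R_{T-1})-F(R'_0,\dots,R'_{T-1})|\le\sum_t\|R_t-R'_t\|. \tag{10}$$
Alphabets are padded with zero columns where needed.

*Step 2: likelihood vectors.* Draw a symbol $z$ with probability $r_z=N^{-1}\sum_iR_{iz}$, and put $w=(R_{iz}/r_z)_i$. Then $w\ge0$, $\sum_iw_i=N$ and $Ew=\underline1$. Let $J(R)=E\|w\|_2^2$, so that $J(R)\le N^2$.

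If $R=R'\Gamma$, draw $z'$ for $R'$ and pass it through $\Gamma$ to obtain $z$. This couples the two likelihood vectors so that
$$E[w'\mid w]=w,\qquad E\|w'-w\|_2^2=J(R')-J(R). \tag{11}$$

*Step 3: random sensors.* Let $\eta=\varepsilon/(100T)$ and $\delta=\varepsilon\eta^2/(96TnN^3)$. Choose the integer $n$ so that
$$n\ge N^2Z/\eta^2,\qquad\big(1+(2N+3)^T\big)\,TN\,e^{-2\eta^2n/N^2}\le\delta. \tag{12}$$
A value polynomial in $N$, $Z$, $T$ and $1/\varepsilon$ suffices. It does not depend on $R$.

For each $t<T$ and $1\le m\le n$, independently draw $u_{tm}=w_{tm}+\xi_{tm}$. Here $w_{tm}$ is a copy of $w$. The noise $\xi_{tm}$ has independent coordinates with the symmetric triangular density on $[0,\eta]$.

Let $\tilde R_t$ have the $n$ columns $u_{tm}/((1+3\eta)n)$, and a last column that makes every row sum to one. This matrix is affine in the vectors $u_{tm}$, and $\|\tilde R_t\|\le2N+3$. Call the sample *valid* if all last columns are nonnegative.

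Define a random variable $A\in[0,1]$ as follows. Round all coordinates of the $u_{tm}$ down to multiples of $\delta/(2T)$. If the rounded sample is valid, let $A$ be the solver's value for it at accuracy $\delta$. Otherwise let $A=0$. Given the $w_{tm}$, the rounded coordinates have explicit rational distributions, so $A$ can be sampled exactly.

Rounding down preserves validity. By (10), the error $e=A-F(\tilde R_0,\dots,\tilde R_{T-1})$ satisfies $|e|\le2\delta$ on valid samples. On all samples, $|e|\le1+(2N+3)^T$.

Now fix any one $u_{tm}$ in $[0,N+\eta]^N$, and draw each remaining vector independently, using either $R$ or $R'$. Since $N\le\eta n$, invalidity requires some coordinate sum of the unfixed $w$ vectors in some epoch to exceed $(1+\eta)n$. By Hoeffding's inequality, this has probability at most $TNe^{-2\eta^2n/N^2}$. With (12), we obtain
$$\big|E[e\mid u_{tm}]\big|\le3\delta. \tag{13}$$

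*Step 4: a monotone target.* Let $R'$ be better than $R$. Replace the $Tn$ vectors $w_{tm}$ by $w'_{tm}$ one at a time, using the coupling (11). By concavity and Jensen's inequality, no replacement increases $E\,F(\tilde R_0,\dots,\tilde R_{T-1})$.

To bound the change in $Ee$, let $\bar e$ be the function of $u_{tm}$ in (13), extended by zero, and put $\varphi(w)=E\,\bar e(w+\xi)$. The first derivative of the triangular density has $L^1$ norm $4/\eta$. Its second derivative is a measure of total variation $16/\eta^2$. All weak second partial derivatives of $\varphi$ are therefore bounded by $48\delta/\eta^2$, so $\nabla\varphi$ is Lipschitz with constant $48N\delta/\eta^2$.

By (11), the linear term in the expansion of $\varphi(w')$ about $w$ has mean zero. One replacement thus changes $Ee$ by at most $24N\delta\eta^{-2}\big(J(R')-J(R)\big)$. Summing over all replacements gives
$$E_{R'}A\le E_RA+\frac{\varepsilon}{4N^2}\big(J(R')-J(R)\big).$$
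It follows that
$$U(R)=E_RA+\frac\varepsilon4\Big(1-\frac{J(R)}{N^2}\Big)+\frac\varepsilon2$$
satisfies $U(R')\le U(R)$.

*Step 5: the target is near the optimum.* Fix $t$, and let $n_z$ count the draws of symbol $z$ for this epoch. Form $R_t^\circ$ from $R$ by splitting each sampled symbol into $n_z$ equally likely copies and keeping the unsampled symbols. This sensor is equivalent to $R$, so $F(R_0^\circ,\dots,R^\circ_{T-1})=V^*$.

The matrix with columns $w_{tm}/n$ is within $\Delta_t=N\sum_z|n_z/n-r_z|$ of $R_t^\circ$, and $E\Delta_t\le N\sqrt{Z/n}\le\eta$. Adding the noise and rescaling adds at most $4\eta$ to this distance. Adding the last column at most doubles it. Thus $E\|\tilde R_t-R_t^\circ\|\le10\eta$.

Invalid samples have probability at most $\delta$, and on them $|A-V^*|\le1$. Applying (10) on valid samples gives
$$|E_RA-V^*|\le10T\eta+3\delta\le\varepsilon/8.$$
Therefore $V^*+3\varepsilon/8\le U(R)\le V^*+7\varepsilon/8$.

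*Step 6: attaining the target.* Write $U=U(R)$. Obtain the solver's policy for $R$ at accuracy $\delta$, and let $C$ be its expected cost. Then $U-C\ge\varepsilon/4$. The design takes the outside option with probability $(U-C)/(2-C)$, and otherwise follows this policy. Its expected cost is exactly $U$.

It remains to sample this lottery. One draw of $A$ gives an unbiased estimate of $U$ in $[0,2]$. One simulated run gives an unbiased estimate of $C$ in $[0,1]$. We can thus flip independent coins with success probabilities $(2-U)/2$ and $a=(2-U+C)/4$.

Huber [17] shows that, given a known bound $2a\le1-\zeta$ with $\zeta>0$, a coin with success probability exactly $2a$ can be generated from an expected $O(1/\zeta)$ flips of the $a$-coin. We may take $\zeta=\varepsilon/8$. The complement of the generated coin has success probability $(U-C)/2$.

Repeatedly choose one of the two coins with probabilities $(U-C)/2$ and $(2-U)/2$, uniformly at random, and flip it. Stop at the first success. The expected number of rounds is $4/(2-C)\le4$, and the successful coin is the first one with probability $(U-C)/(2-C)$. ∎

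**Proof of Corollary 3.** Levels above $\max\{s(0),TD\}$ are never needed. With this restriction there are polynomially many inventory levels, and total cost has a polynomial upper bound $C_{\max}$.

For the outside option, place one initial order that covers all possible demand and is large enough to cost at least $2C_{\max}$. Its expected cost does not depend on the sensor, can be taken polynomially bounded, and is computed exactly from the mean demands. Rescale all costs, and $\varepsilon$, so that this expected cost equals 2.

Each optimal cost-to-go function of the restricted problem is now a minimum of linear functions of the belief with coefficients in $[0,1]$. It is therefore 1-Lipschitz in the $\ell_1$ norm. Backward induction on a belief grid of mesh $\tau$, in the manner of [18], approximates these functions within $T\tau$. The resulting greedy policy loses $O(T^2\tau)$. For fixed $N$ the grid has $O(\tau^{-(N-1)})$ points, so this is a polynomial-time solver, and it allows a different sensor at each epoch. Theorem 4 now applies. ∎
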